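# A Short Proof of the Relation Between the EN and GMRES Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The EN method of Eirola and Nevanlinna solves a nonsingular system $Ax=b$ while improving an approximate inverse $H_0$ by rank-one updates. Vuik and Van der Vorst showed that its residuals and update directions lie in Krylov subspaces of $AH_0$ whose degree grows by two per step. In exact arithmetic, $k$ steps of EN therefore cannot give a smaller residual than $2k$ steps of full GMRES with the same starting vector and postconditioner $H_0$. We derive their theorem in a few lines from one inclusion between affine spaces. The proof uses no orthogonality, no projections, and no nonsingularity of the updated matrices.

## INTRODUCTION

This paper gives a simpler proof of Theorem 3.1 of Vuik and Van der Vorst (1992). That theorem is the basis of their comparison of the EN method (Eirola and Nevanlinna, 1989) with GMRES (Saad and Schultz, 1986). Its original proof rests on the orthogonality of the EN update directions, which gives a projection formula for the iteration matrix. Our aim is to show that none of this structure is needed. One EN step applies the current iteration matrix twice, and each application raises the Krylov degree by at most one.

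Section 1 defines the methods. Section 2 contains the theorem and its proof, followed by a comparison with earlier arguments. The closest of these is the one that Vuik and Van der Vorst use for the method of Broyden (1969). In Section 3 we obtain their two other Krylov subspace theorems from the same inclusion. Exact arithmetic is assumed throughout.

## 1. THE METHODS

Let $A\in\mathbb R^{n\times n}$ be nonsingular, and let $b,x_0\in\mathbb R^n$ and $H_0\in\mathbb R^{n\times n}$ be given. We write $r_k=b-Ax_k$ and

$$V_m=\operatorname{span}\{(AH_0)r_0,\ldots,(AH_0)^m r_0\},\qquad V_0=\{0\}.$$

The residual $r_m^{\rm G}$ after $m$ steps of full GMRES, started at $x_0$ and postconditioned with $H_0$, is by definition the shortest vector in $r_0+V_m$:

$$\|r_m^{\rm G}\|_2=\min_{r\in r_0+V_m}\|r\|_2. \tag{1.1}$$

With $E_k=I-AH_k$, a step of the EN method reads

$$u_k=H_kE_kr_k,\qquad H_{k+1}=H_k+u_kv_k^T,\qquad x_{k+1}=x_k+H_{k+1}r_k. \tag{1.2}$$

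For $u_k\ne0$, the update direction $c_k$ and the vector $v_k$ of Eirola and Nevanlinna are

$$c_k=\frac{Au_k}{\|Au_k\|_2},\qquad v_k=\frac{E_k^TAu_k}{\|Au_k\|_2^2}. \tag{1.3}$$

The main proof does not use (1.3). Whatever the vectors $v_k$ are, multiplying the last two equations of (1.2) by $A$ gives

$$E_{k+1}=E_k-Au_kv_k^T,\qquad r_{k+1}=E_{k+1}r_k. \tag{1.4}$$

## 2. THE RELATION BETWEEN EN AND GMRES

We first locate the EN residuals and directions in the spaces $V_m$. After that we compare the residual norms and discuss the earlier proofs.

**THEOREM 2.1.** *In the iteration* (1.2), *with any matrix $H_0$ and any vectors $v_0,v_1,\ldots$, we have at every step $k$*

$$r_k\in r_0+V_{2k}\qquad\text{and}\qquad \operatorname{span}\{Au_0,\ldots,Au_k\}\subset V_{2k+2}.$$

*Proof.* The matrix $E_0=I-AH_0$ maps $r_0+V_m$ into $r_0+V_{m+1}$. By (1.4), for any $y$ the vectors $E_ky$ and $E_0y$ differ by a linear combination of $Au_0,\ldots,Au_{k-1}$. Hence

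$$E_k(r_0+V_m)\subset r_0+V_{m+1}\qquad\text{whenever } Au_0,\ldots,Au_{k-1}\in V_{m+1}. \tag{2.1}$$

Assume that $r_k\in r_0+V_{2k}$ and $Au_0,\ldots,Au_{k-1}\in V_{2k}$, which is trivially true for $k=0$. Applying (2.1) twice gives $E_kr_k\in r_0+V_{2k+1}$ and $E_k^2r_k\in r_0+V_{2k+2}$. Since $AH_k=I-E_k$, it follows from (1.2) and (1.4) that

$$\begin{aligned}
Au_k&=E_kr_k-E_k^2r_k\in V_{2k+2},\\
r_{k+1}&=E_kr_k-(v_k^Tr_k)\,Au_k\in r_0+V_{2k+2}.
\end{aligned}$$

This completes the induction. ∎

Theorem 3.1 of Vuik and Van der Vorst (1992) is the special case (1.3). Its hypotheses, that $H_k$ is nonsingular and $E_kr_k\neq0$, ensure that $u_k\ne0$, so that (1.3) is defined. Each $c_i$ is a multiple of $Au_i$, so we obtain both of its assertions:

$$r_k=r_0+\sum_{i=1}^{2k}\alpha_{ki}(AH_0)^ir_0\quad\text{for some }\alpha_{ki}\in\mathbb R,$$

$$\operatorname{span}\{c_0,\ldots,c_k\}\subset\operatorname{span}\{(AH_0)r_0,\ldots,(AH_0)^{2k+2}r_0\}.$$

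Writing $r_k^{\rm EN}$ for $r_k$ and using (1.1), we also obtain their inequality (3.3):

$$\|r_k^{\rm EN}\|_2\ge\|r_{2k}^{\rm G}\|_2. \tag{2.2}$$

The original proof is also an induction on $k$. It takes as given the following result from the theory of the EN method:

$$E_{k+1}=(I-P_k)E_0,\qquad P_k=\sum_{i=0}^kc_ic_i^T,\qquad c_i^Tc_j=0\quad(i\ne j). \tag{2.3}$$

This result depends on the choice (1.3) and needs an induction of its own. It is substituted once into the formula for the new residual and twice into the formula for the new direction, and the expanded products are then examined term by term. The proof above needs neither (2.3) nor the expansions, because both conclusions are read off from the two vectors $E_kr_k$ and $E_k^2r_k$.

The argument also applies where (2.3) is false. The usual safeguard in EN is to skip an update that would make $H_{k+1}$ singular. This amounts to taking $v_k=0$, so Theorem 2.1 and (2.2) remain valid. In Example 1 of Vuik and Van der Vorst (1992, Section 4.3), for instance, the first update is skipped. There $E_1=E_0$ is nonsingular, whereas $(I-P_0)E_0$ is singular.

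The idea of keeping track only of the range of the updates is not new. Vuik and Van der Vorst (1992, Section 6) analyze Broyden's method by writing $H_k=H_0+\sum_{i<k}u_iv_i^T$ and expanding $(AH_k)^2$. They note that the resulting bound holds for the whole class of Broyden (1970). Forsgren and Odland (2015, Lemma 3.2) use a similar range condition for symmetric quasi-Newton methods. What we add is to apply this idea to EN in the affine form (2.1), which can be iterated without further calculation.

A family of EN-like methods, modeled on Broyden's class, was developed by Yang (1995); see also Yang and Gallivan (1995). We have not been able to consult the full texts of these two works, and we claim no novelty for allowing general vectors $v_k$.

## 3. TWO RELATED METHODS

The derivation of (2.1) used only the update $H_{k+1}=H_k+u_kv_k^T$. The inclusion therefore holds however $u_k$, $v_k$, and $x_{k+1}$ are chosen. We now use it to recover Theorems 5.1 and 6.2 of Vuik and Van der Vorst (1992). Nothing in this section is needed for Theorem 2.1.

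The first result concerns the choice $u_k=H_kr_k$, whose equivalence with GMRES was noted by Eirola and Nevanlinna (1989). Here $u_k\neq0$ whenever $H_k$ is nonsingular and $r_k\ne0$.

**PROPOSITION 3.1.** *In* (1.2) *and* (1.3), *take $u_j=H_jr_j$ at every step, and suppose that $u_0,\ldots,u_k$ are nonzero. Then $P_k=\sum_{i=0}^kc_ic_i^T$ is the orthogonal projection onto $V_{k+1}$, and*

$$r_{k+1}=(I-P_k)r_0=r_{k+1}^{\rm G}.$$

*Proof.* The relations (1.4) still hold. We show for $j=0,\ldots,k+1$ that $r_j\in r_0+V_j$, that $c_0,\ldots,c_{j-1}$ are orthonormal vectors in $V_j$, and that $c_i^TE_j=0$ for $i<j$. This is trivial for $j=0$. Assume it for some $j\le k$.

By (2.1) we have $E_jr_j\in r_0+V_{j+1}$, so

$$Au_j=r_j-E_jr_j\in V_{j+1},\qquad r_{j+1}=E_jr_j-(v_j^Tr_j)\,Au_j\in r_0+V_{j+1}.$$

If $j\ge1$, then $r_j=E_jr_{j-1}$ and hence $Au_j=E_j(r_{j-1}-r_j)$. Thus $c_j$ is orthogonal to $c_0,\ldots,c_{j-1}$. By (1.3) and (1.4) we have $E_{j+1}=(I-c_jc_j^T)E_j$, so $c_i^TE_{j+1}=0$ for $i\le j$. This completes the induction.

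Since $\dim V_{k+1}\le k+1$, the vectors $c_0,\ldots,c_k$ form an orthonormal basis of $V_{k+1}$. Finally, $r_{k+1}=E_{k+1}r_k$ is orthogonal to $V_{k+1}$ and lies in $r_0+V_{k+1}$. It therefore equals $(I-P_k)r_0$, the shortest vector in that affine space. ∎

The second result concerns the methods of Broyden (1969, 1970). With $p_k=H_kr_k$ and $y_k=Ap_k$, they take the step

$$x_{k+1}=x_k+p_k,\qquad H_{k+1}=H_k+(p_k-H_ky_k)\,\frac{q_k^T}{q_k^Ty_k},$$

where $q_k$ is any vector with $q_k^Ty_k\neq0$. The method of 1969 has $q_k=H_k^Tp_k$. The update has the form $u_kv_k^T$ with $u_k=p_k-H_ky_k=H_kE_kr_k$, as in EN, but now $r_{k+1}=E_kr_k$.

**PROPOSITION 3.2.** *As long as the Broyden iteration is defined,*

$$r_k\in r_0+V_k\qquad\text{and}\qquad\operatorname{span}\{Au_0,\ldots,Au_k\}\subset V_{k+2}.$$

*Proof.* Assume that $r_k\in r_0+V_k$ and $Au_0,\ldots,Au_{k-1}\in V_{k+1}$, which is true for $k=0$. Applying (2.1) twice gives $r_{k+1}=E_kr_k\in r_0+V_{k+1}$ and $E_k^2r_k\in r_0+V_{k+2}$. The difference of these two vectors is $Au_k$, which therefore lies in $V_{k+2}$. ∎

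By (1.1), the $k$th Broyden residual is thus at least as long as $r_k^{\rm G}$.

## 4. CONCLUSIONS

The Krylov subspace theorem for the EN method follows directly from the form of the iteration. Each rank-one update has its range in a Krylov subspace that has already been reached, so the two applications of $E_k$ in a step raise the degree by at most two. The special choice of $v_k$ and the orthogonality it produces play no part, and the proof covers skipped updates and singular matrices $H_k$ without change. The same inclusion treats Broyden's methods and, with a short orthogonality argument, the variant of EN that reproduces GMRES when it does not break down.
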